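\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}

\title{The Exact Price of an Unknown Arrival Deadline in Single Machine
Scheduling with Variable Release Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider total weighted flowtime minimization when the release dates can be
chosen freely up to a common arrival deadline. Mohr, Mej\'ia and Yuraszeck, who
introduced this problem, found in experiments that little is lost by ignoring
the deadline. We ask how much \emph{must} be lost if the jobs are sequenced
deterministically before the deadline is known, and we give the exact answer
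for a single machine. Every set of jobs has one sequence that is within a
factor $1+c\approx1.2387$ of the optimum for all deadlines at once, where $c$
is an explicitly defined algebraic number, and no smaller factor is possible.
The sequence is found with $\mathcal O(n^2)$ arithmetic operations. For
comparison, on any number of identical machines, list scheduling in WSPT order
has worst-case ratio exactly $3/2$, and no fixed priority rule does better.
\end{abstract}

\section{Introduction}
Mohr, Mej\'ia and Yuraszeck \cite{mmy} proposed a scheduling problem in which
the planner decides when each job arrives, provided that none arrives after a
common deadline $d$. One of their examples is a warehouse that assigns arrival
times to trucks which must be in before a circulation ban begins. They proved
the problem NP-hard on one machine. They also observed that the Weighted
Shortest Processing Time (WSPT) rule, which never looks at $d$, is usually
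close to optimal, although its gap exceeded 20\% on some small instances.

This raises a question about information rather than computation: \emph{how
much is it worth to know the deadline?} The warehouse may have to publish its
unloading sequence before the hour of the ban is announced, or use one sequence
on days with different bans. It then needs a sequence that is good for every
$d$. To the best of our knowledge, this question has not been asked before.

We prove three results.
\begin{itemize}
\item On any number of identical machines, WSPT list scheduling has worst-case
ratio exactly $3/2$, which is the best among fixed priority rules
(Theorems~\ref{thm:wspt} and~\ref{thm:priority}).
\item On one machine, no deterministic choice of a sequence guarantees a factor
below $1+c\approx1.2387$, even with unlimited computation and only two possible
deadlines (Theorem~\ref{thm:lower}).
\item On one machine, the factor $1+c$ is attained in polynomial time
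(Theorem~\ref{thm:main}). This is the main result. It suffices to start from
WSPT and postpone at most one job, together with some short jobs whose total
length is below 13\% of its own.
\end{itemize}

\section{Problem Statement}
We are given $m$ identical machines and jobs $J=\{1,\dots,n\}$ with processing
times (lengths) $p_j>0$ and weights $w_j>0$. Preemption is not allowed. We call
$\rho_j=w_j/p_j$ the \emph{density} of $j$ and number the jobs so that
$\rho_1\le\dots\le\rho_n$, with ties broken arbitrarily. The WSPT order is thus
$n,\dots,1$. We write $p(A)$ and $w(A)$ for the total length and weight of a
set $A$, and
\[
[i]=\{1,\dots,i\},\qquad x^+=\max\{x,0\},\qquad P=p(J),\qquad
Q=\sum_{j\in J}w_jp_j .
\]

A schedule $\pi$ fixes the machine and the start time $s_j\ge0$ of each job.
Once the deadline $d\ge0$ is known, the best release date is
$r_j=\min\{s_j,d\}$. The total weighted flowtime is then
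\[
\phi_d(\pi)=Q+\sum_{j\in J}w_j(s_j-d)^+ ,
\]
which is the objective of \cite{mmy}. Let $\OPT_d$ be its minimum. Idle time
helps for no deadline, so on one machine we identify schedules with sequences.

\begin{definition}
A schedule $\pi$ is \emph{$\alpha$-robust} if $\phi_d(\pi)\le\alpha\OPT_d$ for
every $d\ge0$. The \emph{price of an unknown deadline} on one machine is the
infimum of all $\alpha$ such that every set of jobs has an $\alpha$-robust
sequence.
\end{definition}

Two jobs already show that the price exceeds 1. Let their lengths be 2 and 1,
and their weights 3 and 1. Processing the long job first costs 9 for $d=0$ and
8 for $d=1$, whereas the other order costs 10 and 7.

\section{Related Work}
For $d=0$ the objective is the total weighted completion time. WSPT is then
optimal on one machine \cite{smith}, and its worst-case ratio on identical
machines is $(1+\sqrt2)/2$ \cite{kk}; see \cite{asv} for a recent proof by
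linear programming. The lower bound in Theorem~\ref{thm:wspt} extends that of
Eastman, Even and Isaacs \cite{eei} to $d>0$. We borrow three devices from this
literature: spreading the weight of a job over its processing interval, as with
mean busy times \cite{goemans}; decomposing an instance into layers of equal
density; and building hard instances from long jobs and many tiny ones (see
\cite{kk,asv} for the last two).

For a \emph{known} deadline, $\phi_d-Q$ is the weighted tardiness with
equal-slack due dates $d+p_j$. Cheng et al.\ \cite{cheng} show that this single
machine problem is NP-hard, and they give a pseudo-polynomial algorithm and an
approximation scheme. The sequences produced depend on $d$, so these results do
not bound the price studied here.

The closest question is that of universal sequencing. Epstein et al.\
\cite{epstein} construct one sequence that is within a factor 4 of the optimum
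of $\sum w_jf(C_j)$ for all nondecreasing cost functions $f$ of the completion
time and all patterns of machine breakdowns, and they show that 4 is best
possible. Megow and Mestre \cite{mm} give instance-sensitive guarantees for
sequencing under unknown covering and packing constraints. Our notion of
robustness is theirs, applied to the objectives $\phi_d$. These are not of the
form $\sum w_jf(C_j)$, and the construction and the constant are different.

\section{Theoretical Problem Analysis}
Sec.~\ref{sec:rules} determines what priority rules can achieve.
Sec.~\ref{sec:mirror} rewrites the single machine objective, and
Sec.~\ref{sec:lower} uses this form to bound the price from below.

\subsection{Priority Rules on Identical Machines}\label{sec:rules}
List scheduling takes the jobs in a given order and starts each on the first
machine to become free. Let $\pi_{\mathrm W}$ be the list schedule for the WSPT
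order, called FF in \cite{mmy}. With $P_j=\sum_{l\ge j}p_l$, define
\[
\LB_d=\frac Q2+\sum_{j\in J}\rho_j\int_{P_{j+1}}^{P_j}(t/m-d)^+\,dt .
\]

\begin{theorem}\label{thm:wspt}
For all $m\ge1$ and $d\ge0$,
$\LB_d\le\OPT_d\le\phi_d(\pi_{\mathrm W})\le\LB_d+Q/2$.
In particular, $\pi_{\mathrm W}$ is $3/2$-robust.
\end{theorem}
\begin{proof}
In any schedule, let $I_j=\int_{s_j}^{s_j+p_j}(t-d)^+dt$. Since
$(t-d)^+\le(s_j-d)^++t-s_j$ on this interval, job $j$ costs at least
$w_jp_j/2+\rho_jI_j$. At most $m$ jobs run at a time, so for every $l$,
\[
\sum_{j\ge l}I_j\ge m\int_0^{P_l/m}(t-d)^+dt=\int_0^{P_l}(t/m-d)^+dt .
\]
Multiplying by $\rho_l-\rho_{l-1}$, with $\rho_0=0$, and summing over $l$ gives
$\OPT_d\ge\LB_d$. In $\pi_{\mathrm W}$ we have $s_j\le P_{j+1}/m$. Hence
$w_j(s_j-d)^+$ is at most the $j$-th term of the sum in $\LB_d$, which gives
the upper bound. Finally, $Q\le\OPT_d$.
\end{proof}

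In the experiments of \cite{mmy}, the gain from taking $d$ into account shrinks
as $n$ grows. It was left open whether this reflects the true optimum or only
the heuristics used for comparison. It does reflect the optimum:

\begin{corollary}
If all $p_j,w_j\in[1,100]$ and $d\le\theta P/m$ for a fixed $\theta<1$, then
$\phi_d(\pi_{\mathrm W})\le(1+\mathcal O(m/n))\OPT_d$.
\end{corollary}
\begin{proof}
We have $Q\le100P$, $\LB_d\ge(1-\theta)^2P^2/(200m)$ and $P\ge n$.
\end{proof}

One might hope to lower the factor $3/2$ by correcting the index $w_j/p_j$ in
favor of short jobs. Call any linear order on the pairs $(p,w)$ a \emph{fixed
priority rule}; it is applied by list scheduling.

\begin{theorem}\label{thm:priority}
For every $m\ge1$, every fixed priority rule has worst-case ratio at least
$3/2$.
\end{theorem}
\begin{proof}
Fix an integer $N\ge2$. For $i\ge0$, a job of type $i$ has length $N^{-i}$ and
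density $(1-1/N)^i$.

Suppose the rule puts some type $i$ before type $i+1$. Take $m$ jobs of the
former and $mN$ of the latter. Choose units in which the former have $p=w=1$,
and let $d=1$. The rule pays at least $m+\frac m2(1-1/N)$. Running the short
jobs first costs $Q\le m(1+1/N)$.

Otherwise, by transitivity, every type $i\ge1$ precedes type 0. Take $m$ jobs
of type 0, $mN^i$ jobs of type $i$, and $d=0$. The rule pays at least $2m$,
and the opposite order pays at most $m+2m(1-1/N)^i$. The ratio exceeds $3/2$
for large $i$.

As $N$ is arbitrary, the claim follows.
\end{proof}

A better guarantee therefore requires looking at the instance as a whole. From
now on, $m=1$.

\subsection{Reading a Schedule Backwards}\label{sec:mirror}
Only jobs near the end of a schedule wait, so we reverse time. \emph{In the
rest of the analysis, a sequence lists the jobs from the last processed to the
first.} Job $j$ occupies $[q_j-p_j,q_j]$, where $q_j=P-s_j$. A sequence is
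\emph{sorted} if its densities are nondecreasing; this corresponds to WSPT. All
sequences cost $Q$ if $d\ge P$. Otherwise put $T=P-d$, so that
$\phi_d(\pi)=Q+F_\pi(T)$ with
\[
F_\pi(T)=\sum_{j\in J}w_j(T-q_j)^+,\qquad F^*(T)=\min_\pi F_\pi(T).
\]
We use two descriptions of $F_\pi$. For the first, let $\rho_\pi(t)$ be the
density of the job that occupies time $t$, and let
$G_\pi(T)=\int_0^T\rho_\pi(t)(T-t)\,dt$.

\begin{observation}\label{obs:fluid}
Let $T\in[0,P]$, and let $u_j$ be the length of the part of job $j$ that lies
in $[0,T]$. Then $F_\pi(T)=G_\pi(T)-\frac12\sum_j\rho_ju_j^2$. Every sorted
sequence minimizes $G_\pi(T)$.
\end{observation}
The identity follows by integrating over each job. The second claim holds
because $(T-t)^+$ is nonincreasing in $t$.

For the second description, define for $A\subseteq J$, summing over unordered
pairs of distinct jobs,
\[
D(A)=\sum_{\{j,l\}\subseteq A}\min\{\rho_j,\rho_l\}\,p_jp_l,\qquad
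\ell_A(T)=D(A)+w(A)\,(T-p(A)).
\]

\begin{observation}\label{obs:line}
If $A=\{j:q_j\le T\}$, then $F_\pi(T)\ge\ell_A(T)$. Equality holds if the jobs
of $A$ appear in sorted order.
\end{observation}
Indeed, $F_\pi(T)-w(A)(T-p(A))$ is the sum of $w_jp_l$ over all $j,l\in A$ with
$j$ before $l$.

Two more facts will be used freely. Lowering weights does not increase $F^*$.
Changing the units of time and weight multiplies $F_\pi$, $\ell_A$ and $Q$ by
the same factor.

\subsection{A Lower Bound on the Price}\label{sec:lower}
We first define the constant. For a parameter $k$, let $c=1/(2k)$ and
\[
\Psi(v,b)=kv^2-(2-b)v-c\left(v+\tfrac12\right),\qquad v_b=k(1-b^2)-1 .
\]

\begin{lemma}\label{lem:constant}
There is exactly one $k\in(2.09,2.1)$ such that
\begin{equation}\label{eq:constant}
\max_{0\le b\le1/3}\Psi(v_b,b)=0 .
\end{equation}
\end{lemma}
\begin{proof}
For $k\in[2.09,2.1]$ and $b\in[0,1/3]$ we have $v_b>0.85$. The derivative of
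$\Psi(v_b,b)$ with respect to $k$ is
\[
v_b^2+\frac{v_b+1/2}{2k^2}+(1-b^2)(2kv_b-2+b-c)>0 .
\]
So the maximum is continuous and strictly increasing in $k$. For $k=2.1$ and
$b=0.1$, the value of $\Psi(v_b,b)$ exceeds $0.018$. For $k=2.09$ and
$b\in[0,1/3]$,
\begin{align*}
\Psi(v_b,b)&\le-0.077+1.09b-4.84b^2-2.09b^3+9.13b^4\\
&\le-0.077+1.09b-4.5b^2<0 .\qedhere
\end{align*}
\end{proof}

From now on, $k$ and $c$ denote these values. They are algebraic, because $k$
is the only solution of a semialgebraic condition with rational coefficients.
Numerically, $k\approx2.0948$ and $c\approx0.2387$, and the maximum is attained
at $b\approx0.1085$. The proofs use only \eqref{eq:constant} and
\[
2ck=1,\qquad 2.09<k<2.1,\qquad 0.238<c<0.24 .
\]

\begin{theorem}\label{thm:lower}
For every $\alpha<1+c$ there are a set of jobs and two deadlines such that, on
one machine, every sequence costs more than $\alpha\OPT_d$ for at least one of
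the two.
\end{theorem}
\begin{proof}
Let $b$ attain the maximum in \eqref{eq:constant}, and let $v=v_b$. Take one
long job of length 1 and weight $1+v$, and $4N$ short jobs of length and weight
$1/N$. We evaluate costs by Observation~\ref{obs:fluid} and omit terms that are
$\mathcal O(1/N)$ uniformly over all sequences. Thus $Q=1+v$. Let the long job
occupy $[z,z+1]$ in $\pi$.

If $z\ge1-b$, take $T=1$. Putting the long job first shows that $F^*(1)=0$,
whereas
\[
F_\pi(1)\ge\int_0^{1-b}(1-t)\,dt=\tfrac12(1-b^2)=cQ .
\]

If $z<1-b$, take $T=2kv$, which lies in $[2,5]$. Then
$F_\pi(T)=\frac12(T^2-1)+v(T-1-z)$. Letting the long job end at $T$ shows that
$F^*(T)\le\frac12(T^2-1)$. Hence
\begin{align*}
F_\pi(T)-(1+c)F^*(T)-cQ&\ge v(T-2+b)-\tfrac c2(T^2-1)-c(1+v)\\
&=\Psi(v,b)=0 .
\end{align*}
In both cases the ratio is at least $1+c-\mathcal O(1/N)$.
\end{proof}

\section{Solution Approach}
We now match this bound. Define the \emph{excess} of a sequence as
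\[
E_\pi(T)=F_\pi(T)-(1+c)F^*(T)-cQ .
\]
We need a sequence with $E_\pi(T)\le0$ for all $T\in[0,P]$. The proof of
Theorem~\ref{thm:lower} shows the two dangers. If a long job comes too late in
the (reversed) sequence, the excess is positive for some small $T$. If it comes
too early, the excess is positive for some large $T$.

The algorithm follows the sorted sequence until some job can be pulled forward
without the second danger (Sec.~\ref{sec:after}). We show that it stops before
the first danger occurs (Sec.~\ref{sec:stop}). Because the target factor has no
slack, the right position may fall in the middle of another job. The gap up to
that position is then filled with short jobs (Sec.~\ref{sec:fill}).

\subsection{The Algorithm}\label{sec:algorithm}
Consider a pair $(i,g)$ with $1\le i<g\le n$. Here $g$ is the job to be moved
and $i$ marks its new position. Whenever such a pair is discussed, we
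\emph{choose units so that $\rho_i=1$ and $p_g=1$}, and we set
\[
A=[i-1],\quad M=\{i,\dots,n\}\setminus\{g\},\quad a=w(A),\quad v=w_g-1,\quad
R=Q-w_g .
\]
Densities are at most 1 in $A$ and at least 1 elsewhere. In particular,
$v\ge0$ and $R\ge\sum_{j\in M}p_j^2$. For $S\subseteq M$, let
\[
\pi(i,g,S)=(A,\;S,\;g,\;M\setminus S),
\]
where each set is listed by increasing index. A pair is subjected to two tests:
\begin{gather}
\tfrac1c\big((v-c(1+a))^+\big)^2-(1+c)v+(1-c)Q\le1+c(1+a)^2,
\tag{T1}\label{T1}\\
2cQ\le1-\tfrac12\big((1-a)^+\big)^2 .\tag{T2}\label{T2}
\end{gather}

\begin{definition}\label{def:filler}
Let $(i,g)$ fail \eqref{T1} and pass \eqref{T2}. Put
\[
b=1-a,\qquad b_0=\sqrt{1-2cQ},\qquad\Delta=b-b_0 ;
\]
Lemma~\ref{lem:range} will show that $\Delta>0$. Let $\varepsilon$ be the
largest number in $[0,2\Delta]$ such that the jobs of $M$ with density less
than $1+\varepsilon$ have total length at most 1. Let
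$U=\{j\in M:\rho_j\le1+\varepsilon\}$. A \emph{filler} is an inclusion-maximal
set $S\subseteq U$ with $p(S)\le\Delta-\varepsilon/2$.
\end{definition}

\begin{algorithm}[ht]
\For{$i=1,\dots,n-1$}{
  \For{$g=i+1,\dots,n$}{
    \lIf{$(i,g)$ passes \eqref{T1}}{\Return $\pi(i,g,\emptyset)$}
    \lIf{$(i,g)$ passes \eqref{T2}}{\Return $\pi(i,g,S)$ for a filler $S$}
  }
}
\Return $(1,\dots,n)$\;
\caption{Robust sequence, listed from the last job to the first}
\label{alg}
\end{algorithm}

\subsection{The Cost of Moving a Job}\label{sec:after}
The first lemma bounds the excess for all $T$ beyond the moved job.

\begin{lemma}\label{lem:after}
Fix a pair $(i,g)$. Let $0\le\varepsilon\le v$ be such that the jobs of $M$
with density less than $1+\varepsilon$ have total length at most 1. Let
$S\subseteq M$ consist of jobs of density at most $1+\varepsilon$, and put
$\sigma=p(S)$ and $\pi=\pi(i,g,S)$. If $y\ge0$ and $T=q_g+y\le P$, then
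\begin{equation}\label{eq:after}
\begin{split}
E_\pi(T)\le{}&vy+\tfrac{1-c}2R-c\left(v+\tfrac12\right)
-\tfrac c2(1+a+\sigma+y)^2\\
&+\varepsilon\sigma(1+\sigma+y)-\varepsilon(y-1)^+ .
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Let $\varepsilon'=\varepsilon$ if $y\ge1$, and $\varepsilon'=0$ otherwise.
Lower the weights so that the jobs of $S$ have density 1 and $g$ has density
$1+\varepsilon'$. Hats refer to the lowered instance. We have
\begin{equation}\label{eq:lowered}
F_\pi(T)\le\hat F_\pi(T)+(v-\varepsilon')y+\varepsilon\sigma(1+\sigma+y).
\end{equation}

Let $K$ consist of the jobs of $M\setminus S$ with density less than
$1+\varepsilon'$. They directly follow $g$ in $\pi$, and moving $g$ behind them
gives a sequence $\tau$ that is sorted in the lowered instance. Either
$K=\emptyset$ or $p(K)\le1\le y$, so $g$ ends by time $T$ in $\tau$ as well.
Therefore
\[
\hat G_\pi(T)-\hat G_\tau(T)=\sum_{j\in K}(1+\varepsilon'-\rho_j)p_j
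\le\varepsilon' .
\]
Put $L=\hat G_\tau(T)-\frac12(1+\varepsilon')$. Observation~\ref{obs:fluid}
gives
\begin{equation}\label{eq:sandwich}
\hat F_\pi(T)\le L+\varepsilon',\qquad F^*(T)\ge\hat F^*(T)\ge L-R/2 .
\end{equation}

Next we bound $L$. The jobs of $A$ have weight $a$ and density at most 1. So
they contribute to $\hat G_\tau(T)$ at least as much as density 1 on
$[p(A)-a,p(A)]$ would. The interval $[p(A),T]$ has length $1+\sigma+y$ and
density at least 1, and the additional density $\varepsilon'$ of $g$ adds at
least $\varepsilon'/2$. Hence $L\ge\frac12(1+a+\sigma+y)^2-\frac12$.

By \eqref{eq:lowered}, \eqref{eq:sandwich} and $Q=1+v+R$,
\[
E_\pi(T)\le-cL+\tfrac{1-c}2R-c(1+v)+vy-\varepsilon'(y-1)
+\varepsilon\sigma(1+\sigma+y).
\]
Inserting the bound on $L$ gives \eqref{eq:after}.
\end{proof}

For $\varepsilon=\sigma=0$, denote the right side of \eqref{eq:after} by
$\Phi(y)$. Then
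\begin{align}
\max_{y\ge0}2\Phi(y)&=\tfrac1c\big((v-c(1+a))^+\big)^2-c(1+a)^2
+(1-c)Q-(1+c)v-1,\label{eq:maxpos}\\
\max_{y\in\mathbb R}\Phi(y)&=\Psi(v,1-a)+\tfrac{1-c}2R .\label{eq:maxall}
\end{align}
Test \eqref{T1} says exactly that \eqref{eq:maxpos} is nonpositive.

\begin{corollary}\label{cor:T1}
If $(i,g)$ passes \eqref{T1} and $\pi=\pi(i,g,\emptyset)$, then $E_\pi(T)\le0$
for all $T\in[q_g,P]$.
\end{corollary}

The following condition for passing \eqref{T1} will be used twice.

\begin{lemma}\label{lem:sufficient}
Let $e\ge0$ and $\beta=(1+e-a)^+$. A pair passes \eqref{T1} if
\[
2cQ\le1+(1-c)e-ce^2-\tfrac12\beta^2\qquad\text{and}\qquad
\big((v-c(1+a))^+\big)^2\le cv .
\]
\end{lemma}
\begin{proof}
By the second assumption, it suffices to show $(1-c)Q\le1+c(1+a)^2$. Since
$(1-c)/(2c)=k-\frac12<1.6$, the first assumption gives
\[
(1-c)Q\le1.6+1.22e-0.38e^2-0.8\beta^2 .
\]
We have $(1+a)+\beta\ge2+e$, so the Cauchy--Schwarz inequality yields
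\[
c(1+a)^2+0.8\beta^2\ge\frac{(2+e)^2}{1/c+1/0.8}\ge0.183(2+e)^2 .
\]
Together, $1+c(1+a)^2-(1-c)Q\ge0.13-0.49e+0.56e^2$. This quadratic has negative
discriminant and is therefore positive.
\end{proof}

\subsection{The Algorithm Stops in Time}\label{sec:stop}
\begin{definition}
A set $A\subseteq J$ is \emph{safe} if $\ell_A(T)\le(1+c)F^*(T)+cQ$ for all
$T\in[0,P]$.
\end{definition}
The empty set is safe. By Observation~\ref{obs:line}, the sorted sequence has
no positive excess as long as its completed prefix is safe. The next lemma
limits what any other sequence can gain over such a prefix.

\begin{lemma}\label{lem:exchange}
Let $A\subseteq J$ be any set whose jobs have density at most 1, while all
other jobs have density at least 1. There are $X\subseteq J\setminus A$ and
$Y\subseteq A$ such that, with $x=p(X)$ and $\xi=\sum_{j\in X}p_j^2$, all
$T\in[0,P]$ satisfy
\begin{equation}\label{eq:exchange}
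2\big(\ell_A(T)-(1+c)F^*(T)\big)\le
\xi-c(x^2-\xi)-(x-w(Y))^2-\sum_{j\in Y}w_jp_j .
\end{equation}
\end{lemma}
\begin{proof}
For a sequence $\tau$, the function $\ell_A-(1+c)F_\tau$ is linear on the
interval of each job. Its maximum on $[0,P]$ is thus attained at $T=p(B)$ for a
possibly empty prefix $B$ of $\tau$, and there $F_\tau(T)\ge D(B)$ by
Observation~\ref{obs:line}. Maximizing also over $\tau$, we obtain a set $B$
with
\[
\ell_A(T)-(1+c)F^*(T)\le\ell_A(p(B))-(1+c)D(B)\qquad\text{for all }T\in[0,P].
\]
Let $X=B\setminus A$ and $Y=A\setminus B$.

For a set $C$, write $C_\theta=\{j\in C:\rho_j>\theta\}$. Then
\[
w(C)=\int_0^\infty p(C_\theta)\,d\theta,\qquad
2D(C)=\int_0^\infty\Big(p(C_\theta)^2-\sum_{j\in C_\theta}p_j^2\Big)d\theta ,
\]
and both integrands are nonnegative. Put $a_\theta=p(A_\theta)$ and
$y_\theta=p(Y_\theta)$. For $\theta\ge1$ the set $A_\theta$ is empty. For
$\theta<1$ we have $B_\theta=(A_\theta\setminus Y_\theta)\cup X$. Also,
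$p(B)-p(A)\le x-y_\theta$. Dropping the part $\theta\ge1$ of $D(B)$, we get
\begin{align*}
&2\big(\ell_A(p(B))-D(B)\big)\\
&\quad\le\int_0^1\Big(a_\theta^2+2a_\theta(x-y_\theta)
-(a_\theta+x-y_\theta)^2+\xi-\sum_{j\in Y_\theta}p_j^2\Big)d\theta\\
&\quad=\xi-\int_0^1(x-y_\theta)^2d\theta-\sum_{j\in Y}w_jp_j .
\end{align*}
By Jensen's inequality, the last integral is at least $(x-w(Y))^2$. It remains
to subtract $2cD(B)\ge2cD(X)\ge c(x^2-\xi)$.
\end{proof}

\begin{lemma}\label{lem:stop}
If $[i]$ is not safe, then some pair $(i,g)$ with $g>i$ passes \eqref{T1} or
\eqref{T2}.
\end{lemma}
\begin{proof}
Scale the weights so that $\rho_i=1$, and apply Lemma~\ref{lem:exchange} to
$[i]$. The right side of \eqref{eq:exchange} exceeds $2cQ>0$, so
$X\ne\emptyset$. Let $g$ be a longest job of $X$, and pass to the units of the
pair $(i,g)$. Write $x=1+e$ and $\xi=1+f$. Then $0\le f\le\min\{e,e^2\}$ and
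$Q\ge1+v+f$.

Let $\beta=(1+e-a)^+$. Let $\eta=p_i$ if $i\in Y$, and $\eta=0$ otherwise.
Since $w(Y)\le a+\eta$,
\[
(x-w(Y))^2+\sum_{j\in Y}w_jp_j\ge\big((\beta-\eta)^+\big)^2+\eta^2
\ge\tfrac12\beta^2 .
\]
Consequently,
\begin{equation}\label{eq:violation}
2cQ<1+\Gamma-\tfrac12\beta^2,\qquad\text{where }\Gamma=(1+c)f-2ce-ce^2 .
\end{equation}
If $\Gamma\le0$, this implies \eqref{T2}, because $\beta\ge(1-a)^+$.

Now let $\Gamma>0$. We verify the assumptions of Lemma~\ref{lem:sufficient}.
The first follows from \eqref{eq:violation} and $f\le e$. For the second, note
that $f\le e^2$ gives $\Gamma\le e^2-2ce$, so $e>2c>0.47$. Multiplying
\eqref{eq:violation} by $k$ and using $Q\ge1+v+f$, we obtain
\[
v<1.1+\big(1.6f-e-\tfrac12e^2\big)-\beta^2 .
\]
For $0.47<e\le1$, the bracket is at most $1.1e^2-e$, which is at most $e/2-0.4$
because $(e-1)(1.1e-0.4)\le0$. For $e\ge1$, it is at most $0.6e-e^2/2\le0.1$.
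Thus $v<0.7+\frac12\min\{e,1\}-\beta^2$. It follows that $v<1.2$ and
\[
1+a\ge2+e-\beta>2v+0.6+2\beta^2-\beta\ge2v+0.475 .
\]
Hence $v-c(1+a)\le0.524v-0.113\le0.44v$. Finally, $(0.44v)^2\le cv$ for
$0\le v\le1.2$. So the pair passes \eqref{T1}.
\end{proof}

\subsection{Filling the Gap}\label{sec:fill}
It remains to treat a pair that fails \eqref{T1} and passes \eqref{T2}. Such a
pair resembles the instance of Theorem~\ref{thm:lower}: job $g$ is about twice
as dense as job $i$ and accounts for most of $Q$.

\begin{lemma}\label{lem:range}
Let $(i,g)$ fail \eqref{T1} and pass \eqref{T2}. With $b$, $b_0$ and $\Delta$
as in Definition~\ref{def:filler},
\begin{enumerate}
\item[(a)] $0.9<v<1.1$, $R<0.2$ and $b<0.44$;
\item[(b)] $\Psi(v,b_0)+\frac{1-c}2R\le-1.25\,vR$;
\item[(c)] $0<\Delta<0.13$ and $b_0\ge2.4\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Test \eqref{T2} is the first assumption of Lemma~\ref{lem:sufficient} for
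$e=0$, so the second assumption must fail. If $v\le1/2$, then
$v-c\le(1-2c)v\le0.53v$ and $(0.53v)^2\le cv$, so it would hold. Hence $v>1/2$.

Multiplying \eqref{T2} by $k$ gives
\begin{equation}\label{eq:budget}
v+R+\tfrac k2(b^+)^2\le k-1<1.1 .
\end{equation}
Since \eqref{T1} fails, \eqref{eq:maxpos} and \eqref{eq:maxall} give
\begin{equation}\label{eq:fail}
\Psi(v,b)+\tfrac{1-c}2R>0 .
\end{equation}
In \eqref{eq:fail}, replace $\frac{1-c}2R$ by $R$, bound $R$ by
\eqref{eq:budget}, and use $vb-\frac k2(b^+)^2\le cv^2$. This yields
\[
0<(k+c)v^2-(3+c)v+k-1-\tfrac c2\le2.34v^2-3.238v+0.981 .
\]
The right side is convex in $v$ and negative at $0.5$ and at $0.9$. So $v>0.9$,
and the other bounds follow from \eqref{eq:budget}.

(b) We have $b_0^2=1-Q/k<1-1.9/2.1<1/9$ and $v_{b_0}=Q-1=v+R$. So
$\Psi(v+R,b_0)\le0$ by \eqref{eq:constant}. Moreover,
\[
\Psi(v+R,b_0)-\Psi(v,b_0)=R\,(2kv+kR-2+b_0-c).
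\]
Therefore
\[
\Psi(v,b_0)+\tfrac{1-c}2R\le-R\left(2kv-2.5-\tfrac c2\right)
\le-R\,(4.18v-2.62)\le-1.25\,vR ,
\]
where the last step uses $v>0.9$.

(c) By \eqref{eq:fail} and (b), $v\Delta=\Psi(v,b)-\Psi(v,b_0)>0$. So
$b>b_0\ge0$, and \eqref{T2} reads $b\le\sqrt2\,b_0$. Hence
$\Delta\le(\sqrt2-1)b_0\le b_0/2.4$ and $\Delta\le(1-1/\sqrt2)\,b<0.13$.
\end{proof}

A filler may fall short of the length $\Delta$ for two reasons. The available
jobs may be too long; then $R$ is large, and (b) provides slack. Or they may be
too dense; then the last term of \eqref{eq:after} provides slack. In both cases
the slack covers the shortfall.

\begin{lemma}\label{lem:fill}
Let $(i,g)$ fail \eqref{T1} and pass \eqref{T2}, let $S$ be a filler, and let
$\pi=\pi(i,g,S)$. Then $E_\pi(T)\le0$ for all $T\in[p(A),P]$.
\end{lemma}
\begin{proof}
Put
\[
\sigma=p(S),\qquad\delta=\Delta-\varepsilon/2-\sigma\ge0,\qquad
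b'=b-\sigma=b_0+\varepsilon/2+\delta .
\]
We first show that
\begin{equation}\label{eq:delta}
\delta\le1.25R .
\end{equation}
If $\varepsilon=2\Delta$, then $\delta=0$. Otherwise $p(U)>1$, by the
maximality of $\varepsilon$. By the maximality of $S$, each job of
$U\setminus S$ is longer than $\delta$. So
$R\ge\sum_{j\in U\setminus S}p_j^2\ge\delta(1-\sigma)\ge0.87\delta$, and
\eqref{eq:delta} follows.

\emph{Case $p(A)\le T<q_g$.} Let $A'$ be the set of jobs completed by time $T$,
so that $A\subseteq A'\subseteq A\cup S$. Lower the densities of the jobs in
$S$ to 1. This does not increase $F^*(T)$, and it reduces $F_\pi(T)$ by at most
$\varepsilon\sigma(1+\sigma)$. In the lowered instance,
$F_\pi(T)=\ell_{A'}(T)$, the weight of $A'$ is at most $a+\sigma=1-b'$, and
Lemma~\ref{lem:exchange} applies to $A'$.

We claim that the right side of \eqref{eq:exchange} is then at most $1-b'^2$.
If $g\notin X$, it is at most $\xi\le R<0.2<1-b'^2$. If $g\in X$, write $x=1+e$
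and $\xi=1+f$. Then $f\le e^2$ and $f\le R<4c^2$, so
\[
\xi-c(x^2-\xi)\le1+f-2c\sqrt f\le1,\qquad x-w(Y)\ge b'\ge0 .
\]
This proves the claim.

Return to the original weights. Since $b'^2\ge b_0^2+b_0\varepsilon$ and
$1-b_0^2=2cQ$,
\[
E_\pi(T)\le\tfrac12(1-b'^2)+\varepsilon\sigma(1+\sigma)-cQ
\le\varepsilon\big(\sigma(1+\sigma)-b_0/2\big).
\]
This is nonpositive, because $\sigma(1+\sigma)\le1.13\Delta\le b_0/2$.

\emph{Case $T=q_g+y$ with $y\ge0$.} Lemma~\ref{lem:after} applies, since
$\varepsilon<0.26<v$. Put $v'=v-\varepsilon(1-\sigma)$. Using $(y-1)^+\ge y-1$
and then maximizing over all real $y$, we get
\begin{align*}
E_\pi(T)&\le v'y-\tfrac c2(2-b'+y)^2+\tfrac{1-c}2R-c\left(v+\tfrac12\right)
+\varepsilon(1+\sigma+\sigma^2)\\
&\le kv'^2-(2-b')v'+\tfrac{1-c}2R-c\left(v+\tfrac12\right)
+\varepsilon(1+\sigma+\sigma^2)\\
&=\Psi(v,b')+\tfrac{1-c}2R
+\varepsilon\big(1+\sigma+\sigma^2-(1-\sigma)Z\big),
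\end{align*}
where $Z=k(v+v')-2+b'$. We have
$\Psi(v,b')=\Psi(v,b_0)+v(\varepsilon/2+\delta)$. So Lemma~\ref{lem:range}(b)
and $v<1.1$ give
\begin{equation}\label{eq:last}
E_\pi(T)\le v(\delta-1.25R)
+\varepsilon\big(1.55+\sigma+\sigma^2-(1-\sigma)Z\big).
\end{equation}
The first term is nonpositive by \eqref{eq:delta}. For the second, use
$v>0.9$, $b_0\ge2.4(\sigma+\varepsilon/2)$ and $\varepsilon\le0.26-2\sigma$ to
obtain
\[
Z\ge2kv-2-k\varepsilon+b_0+\varepsilon/2
\ge1.762+2.4\sigma-0.4\varepsilon\ge1.65+3.2\sigma .
\]
The last bracket of \eqref{eq:last} is therefore at most
$-0.1-0.55\sigma+4.2\sigma^2$, which is negative for $0\le\sigma<0.13$.
\end{proof}

\subsection{The Performance Guarantee}
\begin{theorem}\label{thm:main}
For every set of jobs on one machine, Algorithm~\ref{alg} returns a
$(1+c)$-robust sequence. It uses $\mathcal O(n^2)$ arithmetic operations and at
most one square root.
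\end{theorem}
\begin{proof}
Suppose that no pair passes a test. By Lemma~\ref{lem:stop}, every set $[j]$ is
safe. So the sorted sequence has nonpositive excess on $[0,P]$ by
Observation~\ref{obs:line}.

Suppose instead that the algorithm stops at $(i,g)$. No pair with a smaller
first index passed a test, so $[0],\dots,[i-1]$ are safe by
Lemma~\ref{lem:stop}. Hence $E_\pi(T)\le0$ whenever the jobs completed by time
$T$ form one of these sets. If $(i,g)$ passes \eqref{T1}, this covers all
$T<q_g$, and Corollary~\ref{cor:T1} covers the rest. Otherwise it covers all
$T<p(A)$, and Lemma~\ref{lem:fill} covers the rest.

In terms of the input, the normalized values of $a$, $v$ and $Q$ are
\[
\frac{w([i-1])}{\rho_ip_g},\qquad\frac{\rho_g}{\rho_i}-1,\qquad
\frac{\sum_jw_jp_j}{\rho_ip_g^2}.
\]
After sorting and computing prefix sums, each test takes constant time. The
number $\varepsilon$ and a filler are each found by one scan of $M$.
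\end{proof}

For rational input, all numbers lie in a field of degree at most two over the
fixed number field $\mathbb Q(c)$. The algorithm can therefore be run exactly
in polynomial time. In the original direction of time, its output is either the
WSPT sequence or that sequence with $g$ and $S$ postponed, where
$p(S)<0.13\,p_g$ by Lemma~\ref{lem:range}(c). Theorems~\ref{thm:lower}
and~\ref{thm:main} together answer our question.

\begin{corollary}
The price of an unknown deadline on one machine is exactly $1+c\approx1.2387$,
where $c=1/(2k)$ and $k$ is the constant of Lemma~\ref{lem:constant}.
\end{corollary}

\section{Conclusion}
We have determined the worst-case value of knowing the arrival deadline on a
single machine. A fixed priority rule can lose 50\% against the optimum. The
best deterministic sequence chosen without the deadline loses at most about
23.87\%, and this bound is tight. The worst case consists of one long job and
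many tiny ones, and a small change to the WSPT sequence attains the bound on
every instance.

Two questions remain open. For $m\ge2$ machines, Theorem~\ref{thm:wspt} gives a
$3/2$-robust schedule, but we do not know the best possible factor; by
Theorem~\ref{thm:priority}, a fixed priority rule cannot improve it. We also do
not know the best factor in expectation when the sequence may be chosen at
random, since Theorem~\ref{thm:lower} concerns deterministic choices only.

\end{document}
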